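\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{\LARGE \bf
A Short Analysis of Distributed Greedy Maximization of Submodular and Approximately Submodular Functions
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{plain}
\pagestyle{plain}

\begin{abstract}
We revisit the distributed greedy algorithm of Ye and Sundaram, in which networked agents maximize the average of their monotone submodular functions under a cardinality constraint. We give a short, self-contained proof that the agents agree on a $(1-1/e)$-approximate solution, up to an additive error. The proof uses the fact that the errors left by finitely many averaging steps sum to zero over the network. As a result, one two-sided inequality shows both that the agents have a common candidate in each round and that every common candidate is nearly greedy. The argument also lowers the required threshold by a factor of four and removes one of the two error terms in the original guarantee. It applies equally to approximately submodular functions.
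\end{abstract}

\section{Introduction}
When an objective function is the average of functions held by different agents, no agent can evaluate a greedy step alone. The agents can estimate the marginal gains by averaging with their neighbors, but after finitely many exchanges their estimates still differ. An analysis of such a method must therefore show that the agents can agree on an element, and that this element is a good one.

Ye and Sundaram \cite{ye2020} established both facts for an algorithm with $K$ rounds. In each round, the agents average for $T$ steps, keep the elements whose estimated gains are within a threshold $\psi$ of the best, and select an element that all of them have kept. Let $\epsilon(T)$ be the exponentially decaying error bound defined in \eqref{eq:eps} below. The main result of that paper \cite[Theorem~1]{ye2020} says that if $\psi\ge4\epsilon(T)$, then all agents output the same set $\bar S^K$, and
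\begin{equation}
\label{eq:original}
f(\bar S^K)\ge\Big(1-\frac1e\Big)f(S^*)-K\big(\psi+2\epsilon(T)\big),
\end{equation}
where $f$ is the global objective and $S^*$ is an optimal set. Our purpose is to give a simpler proof of this result.

\subsection*{Related Work}
The only earlier proof of \eqref{eq:original} that we know is the one in \cite{ye2020}, which has six lemmas. It quotes a Markov chain mixing bound \cite{diaconis1991} (Lemma~1 there) and deduces an error bound for each estimate (Lemma~2). It applies that bound four times to compare the favorite elements of two agents (Lemma~3), identifies the set of common candidates (Lemma~4), and applies the bound twice more to compare the selected element with the greedy one (Lemma~5). It ends by quoting the analysis of the greedy algorithm with additive errors due to Streeter and Golovin \cite{streeter2008} (Lemma~6).

Other distributed methods, such as those in \cite{mokhtari2018,rezazadeh2021}, optimize a continuous extension of the objective, and their analyses concern different algorithms. A recent survey is \cite{dutta2026}.

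Our tools are standard. Linear averaging preserves the mean and contracts deviations from it (e.g., \cite{xiao2004}). Showing that the truly best option survives a threshold test is familiar from elimination methods for bandits \cite{evendar2006}. The greedy recursion is that of Nemhauser, Wolsey and Fisher \cite{nemhauser1978}, with additive errors as in \cite{streeter2008,ye2020} and with the submodularity ratio as in \cite{das2018,bian2017}. We include each argument that we use.

\subsection*{Contributions}
We replace Lemmas~1, 2, 3 and~5 of \cite{ye2020} by the two-sided inequality \eqref{eq:key}. Two changes make this possible. First, we take the true greedy element as the common candidate, so that different agents' favorites never need to be compared. Second, we use the fact that the selected element passes the test of \emph{every} agent, where the proof of \cite[Lemma~5]{ye2020} uses the test of one. Since the agents' errors sum to zero, the quality of that element then follows without any error estimate. The shorter proof also yields more: it needs only $\psi\ge\epsilon(T)$, and its additive error is $(1-1/e)K\psi$.

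\subsection*{Notation and terminology}
We write $\mathbf 1_n$ for the all-ones vector in $\mathbb R^n$ and $\|\cdot\|$ for the Euclidean norm. A prime denotes transposition, so $W^T$ is the $T$th \emph{power} of $W$. The eigenvalues of a symmetric matrix $W\in\mathbb R^{n\times n}$ are listed as $\lambda_1(W)\ge\dots\ge\lambda_n(W)$.

\section{Problem Formulation}
Fix a ground set $V=\{v_1,\dots,v_{|V|}\}$.

\begin{definition}
A function $g:2^V\to\mathbb R_{\ge0}$ is \emph{monotone} if $g(A)\le g(B)$ whenever $A\subseteq B$. It is \emph{submodular} if $g(B\cup\{v\})-g(B)\le g(A\cup\{v\})-g(A)$ whenever $A\subseteq B$ and $v\notin B$.
\end{definition}

The agents $\mathcal N=\{1,\dots,n\}$ are the nodes of a connected undirected graph $\mathcal G$ with diameter $d(\mathcal G)$, and $\mathcal N_i$ is the set of neighbors of $i$. Agent $i$ holds a monotone submodular function $f_i$ with $f_i(\emptyset)=0$. Given an integer $K$ with $1\le K\le|V|$, the agents wish to solve
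\begin{equation}
\label{eq:problem}
\max_{S\subseteq V,\ |S|\le K}f(S),\qquad f\triangleq\frac1n\sum_{i=1}^n f_i.
\end{equation}
The average $f$ is again monotone and submodular, with $f(\emptyset)=0$. We fix an optimal solution $S^*$.

\section{Distributed Greedy Algorithm}
Algorithm~\ref{alg} restates the method of \cite{ye2020}. Its parameters are a weight matrix $W=(w_{ij})$, an integer $T\ge1$ and a threshold $\psi\ge0$. We put $T'=T+1+d(\mathcal G)$.

\begin{algorithm}
\caption{Distributed greedy algorithm \cite{ye2020}, at agent $i$}
\label{alg}
\begin{algorithmic}[1]
\State $\bar S_i^0=\emptyset$
\For{$k=0,\dots,K-1$}
  \State $V_k=V\setminus\bar S_i^k$
  \State $x_{i,v}^0=f_i(\bar S_i^k\cup\{v\})-f_i(\bar S_i^k)$ for $v\in V_k$
  \For{$t=0,\dots,T-1$}
    \State $x_{i,v}^{t+1}=\sum_{j\in\mathcal N_i\cup\{i\}}w_{ij}x_{j,v}^t$ for $v\in V_k$
  \EndFor
  \State $S_i^{T+1}=\{v\in V_k: x_{i,v}^T\ge\max_{u\in V_k}x_{i,u}^T-\psi\}$
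  \For{$t=T+1,\dots,T'-1$}
    \State $S_i^{t+1}=\bigcap_{j\in\mathcal N_i\cup\{i\}}S_j^t$
  \EndFor
  \State Let $s$ be the element of $S_i^{T'}$ with least index
  \State $\bar S_i^{k+1}=\bar S_i^k\cup\{s\}$
\EndFor
\State \Return $\bar S_i^K$
\end{algorithmic}
\end{algorithm}

\begin{remark}
\label{rem:own}
In \cite{ye2020}, the intersection in line~10 is printed over $j\in\mathcal N_i$. It has to be read as including the agent's own set. Otherwise the agreement asserted in Lemma~4 and Theorem~1 of \cite{ye2020} can fail, as we show in the appendix.
\end{remark}

We work under the assumptions of \cite{ye2020}.

\begin{assumption}
\label{as:clock}
The agents run synchronously. They share $K$, $T$, $T'$, $\psi$ and the indexing of $V$, and each knows its own row of $W$.
\end{assumption}

\begin{assumption}
\label{as:W}
The matrix $W$ is symmetric and entrywise nonnegative, $W\mathbf 1_n=\mathbf 1_n$, and $w_{ij}=0$ for $j\notin\mathcal N_i\cup\{i\}$. Moreover, $\mu\triangleq\max\{\lambda_2(W),-\lambda_n(W)\}<1$, where we take $\mu=0$ if $n=1$.
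\end{assumption}

The vectors whose entries sum to zero form the subspace $\mathbf 1_n^\perp$. Since $W$ is symmetric and fixes $\mathbf 1_n$, this subspace has an orthonormal basis of eigenvectors, with eigenvalues $\lambda_2(W),\dots,\lambda_n(W)\in[-\mu,\mu]$. Hence
\begin{equation}
\label{eq:W}
y\in\mathbf 1_n^\perp\ \Longrightarrow\ Wy\in\mathbf 1_n^\perp\ \text{ and }\ \|Wy\|\le\mu\|y\|.
\end{equation}
As in \cite{ye2020}, we set
\begin{equation}
\label{eq:eps}
\epsilon(T)\triangleq\sqrt n\,\mu^TF_h,\qquad F_h\triangleq\max_{i\in\mathcal N}f_i(V).
\end{equation}
The next lemma is the entire analysis of the network.

\begin{lemma}
\label{lem:round}
Let Assumptions~\ref{as:clock} and~\ref{as:W} hold, and let $\psi\ge\epsilon(T)$. Suppose all agents begin a round with the same set $\bar S^k$, and write $\Delta(v)\triangleq f(\bar S^k\cup\{v\})-f(\bar S^k)$ for $v\in V_k$. Then they all add the same element $s\in V_k$, and
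\begin{equation*}
\Delta(u)\le\Delta(s)+\psi\quad\text{for all }u\in V_k.
\end{equation*}
\end{lemma}

\begin{proof}
Each execution of line~10 reaches one edge further, so after $r$ executions agent $i$ holds the intersection of the sets $S_j^{T+1}$ over all $j$ within distance $r$ of $i$. After $d(\mathcal G)$ executions, every agent therefore holds
\begin{equation*}
C=\Big\{v\in V_k:\ \max_{i\in\mathcal N}\,(x_{i,u}^T-x_{i,v}^T)\le\psi\ \ \forall u\in V_k\Big\}.
\end{equation*}

Fix $u,v\in V_k$, and define $z\in\mathbb R^n$ by $z_i=x_{i,u}^0-x_{i,v}^0$. Its mean is $m=\Delta(u)-\Delta(v)$, and $|z_i|\le F_h$ because both gains lie in $[0,F_h]$. By line~6 and $W\mathbf 1_n=\mathbf 1_n$,
\begin{equation*}
x_{i,u}^T-x_{i,v}^T=m+y_i,\quad\text{where }y=W^T(z-m\mathbf 1_n).
\end{equation*}
Now $z-m\mathbf 1_n$ is the orthogonal projection of $z$ onto $\mathbf 1_n^\perp$. So by \eqref{eq:W}, the entries of $y$ sum to zero and $\|y\|\le\mu^T\|z\|\le\epsilon(T)$. Thus $0\le\max_i y_i\le\epsilon(T)$, that is,
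\begin{equation}
\label{eq:key}
\begin{split}
\Delta(u)-\Delta(v)&\le\max_{i\in\mathcal N}\,(x_{i,u}^T-x_{i,v}^T)\\
&\le\Delta(u)-\Delta(v)+\epsilon(T).
\end{split}
\end{equation}

Since $\epsilon(T)\le\psi$, the second inequality puts every maximizer $v$ of $\Delta$ in $C$. Hence $C\ne\emptyset$, and all agents select the same $s\in C$. The first inequality, with $v=s$, gives $\Delta(u)-\Delta(s)\le\psi$ for all $u\in V_k$.
\end{proof}

\section{Convergence Analysis}
It remains to run the classical greedy recursion \cite{nemhauser1978}. We aim it at $f(S^*)-K\psi$, so that no error terms have to be summed.

\begin{theorem}
\label{thm:main}
Let Assumptions~\ref{as:clock} and~\ref{as:W} hold, and let $\psi\ge\epsilon(T)$. Then all agents running Algorithm~\ref{alg} output the same set $\bar S^K$, which has $K$ elements and satisfies
\begin{equation}
\label{eq:main}
f(\bar S^K)\ge\Big(1-\frac1e\Big)\big(f(S^*)-K\psi\big).
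\end{equation}
In particular, \eqref{eq:original} holds whenever $\psi\ge4\epsilon(T)$.
\end{theorem}

\begin{proof}
The agents all start from $\emptyset$, so by Lemma~\ref{lem:round} they hold a common set $\bar S^k$ of size $k$ after $k$ rounds. Fix $k<K$, with $\Delta$ and $s$ as in the lemma. Then
\begin{equation}
\label{eq:step}
\begin{split}
f(S^*)-f(\bar S^k)&\le f(S^*\cup\bar S^k)-f(\bar S^k)\\
&\le\sum_{u\in S^*\setminus\bar S^k}\Delta(u)\le K\big(\Delta(s)+\psi\big).
\end{split}
\end{equation}
The first inequality is monotonicity. The second is submodularity, applied as the elements of $S^*\setminus\bar S^k$ are added one at a time. The third uses Lemma~\ref{lem:round}, $|S^*|\le K$ and $\Delta(s)+\psi\ge0$.

For $0\le k\le K$, put $a_k\triangleq f(S^*)-K\psi-f(\bar S^k)$. Then \eqref{eq:step} reads $a_k\le K(a_k-a_{k+1})$, or $a_{k+1}\le(1-1/K)a_k$. If $a_0\ge0$, it follows that $a_K\le(1-1/K)^Ka_0\le a_0/e$, and so $f(\bar S^K)=a_0-a_K\ge(1-1/e)a_0$, which is \eqref{eq:main}. If $a_0<0$, then \eqref{eq:main} holds because $f\ge0$.
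\end{proof}

At the smallest threshold that it allows, $\psi=4\epsilon(T)$, the guarantee \eqref{eq:original} has additive error $6K\epsilon(T)$. With the same communication and $\psi=\epsilon(T)$, Theorem~\ref{thm:main} has additive error $(1-1/e)K\epsilon(T)$. Both errors decay like $\mu^T$.

\begin{remark}
The condition $\psi\ge\epsilon(T)$ was used only to show that $C\neq\emptyset$. Thus, for any $T\ge1$ and any $\psi\ge0$, the bound \eqref{eq:main} holds for every run in which $C$ is never empty. Each agent holds $C$ and can check this for itself.
\end{remark}

\section{Nonsubmodular Objective Functions}
The proof of Lemma~\ref{lem:round} did not use submodularity. We may therefore assume only that each $f_i$ is monotone with $f_i(\emptyset)=0$, and measure its departure from submodularity as in \cite{das2018,bian2017}.

\begin{definition}
The \emph{submodularity ratio} of a monotone function $g$ is the largest $\gamma\in[0,1]$ such that, for all $A,B\subseteq V$,
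\begin{equation}
\label{eq:ratio}
\gamma\big(g(A\cup B)-g(B)\big)\le\sum_{u\in A\setminus B}\big(g(B\cup\{u\})-g(B)\big).
\end{equation}
\end{definition}

The following result contains \cite[Corollary~1]{ye2020}.

\begin{corollary}
Let Assumptions~\ref{as:clock} and~\ref{as:W} hold, and let $\psi\ge\epsilon(T)$. Let $\gamma_c$ be the smallest of the submodularity ratios of $f_1,\dots,f_n$, and suppose $\gamma_c>0$. Then all agents output the same set $\bar S^K$, and
\begin{align*}
f(\bar S^K)&\ge(1-e^{-\gamma_c})\big(f(S^*)-K\psi/\gamma_c\big)\\
&\ge(1-e^{-\gamma_c})f(S^*)-K\psi.
\end{align*}
\end{corollary}

\begin{proof}
Agreement again follows from Lemma~\ref{lem:round}. Every $f_i$ satisfies \eqref{eq:ratio} with $\gamma=\gamma_c$, and hence so does their average $f$. Using this in place of submodularity in \eqref{eq:step} gives
\begin{equation*}
\gamma_c\big(f(S^*)-f(\bar S^k)\big)\le K\big(\Delta(s)+\psi\big).
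\end{equation*}
With $a_k\triangleq f(S^*)-K\psi/\gamma_c-f(\bar S^k)$, this is $a_{k+1}\le(1-\gamma_c/K)a_k$. If $a_0\ge0$, we obtain $f(\bar S^K)=a_0-a_K\ge(1-e^{-\gamma_c})a_0$. If $a_0<0$, the same bound follows from $f\ge0$. The second inequality of the corollary holds because $1-e^{-\gamma_c}\le\gamma_c$.
\end{proof}

\section{Conclusions}
The guarantee of Ye and Sundaram follows from the classical greedy recursion and two properties of one error vector. Its norm is small, so every agent keeps the true greedy element. Its entries sum to zero, so an element kept by every agent is within $\psi$ of the greedy gain. This gives a shorter proof, a weaker condition on the threshold and a smaller additive error, for both submodular and approximately submodular functions.

\section*{Appendix}

\subsection*{Example for Remark~\ref{rem:own}:}
This example plays no part in the proofs above. Let $\mathcal G$ be a triangle, with $w_{ii}=0$ and $w_{ij}=1/2$ for $i\ne j$. Then $W$ acts on $\mathbf 1_3^\perp$ as multiplication by $-1/2$, so $\mu=1/2$. Take $V=\{v_1,v_2\}$, $K=1$, $f_1(S)=|S\cap\{v_2\}|$ and $f_2=f_3=0$. With $T=6$ and $\psi=1/3$, we have $4\epsilon(T)=\sqrt3/16<\psi$, so all hypotheses of \cite[Theorem~1]{ye2020} hold.

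After averaging, all estimates for $v_1$ are zero, and those for $v_2$ are
\begin{equation*}
W^6(1,0,0)'=\Big(\frac13+\frac1{96},\ \frac13-\frac1{192},\ \frac13-\frac1{192}\Big)'.
\end{equation*}
Hence $S_1^{T+1}=\{v_2\}$ and $S_2^{T+1}=S_3^{T+1}=V$. Since $d(\mathcal G)=1$, there is one intersection step. If each agent left out its own set, agent~1 would obtain $V$ and select $v_1$, while agents~2 and~3 would obtain $\{v_2\}$ and select $v_2$.

\end{document}
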